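# Centering the Cost: A Short Proof of the Generalized Boosting Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bressan et al. determined which cost-sensitive and multi-objective learning guarantees can be boosted to which others, for any finite number of labels. Their proof passes from vector costs to scalar costs and back. It uses minimax duality, two nested multiplicative-weights procedures and, for the lower bound, the characterization of list learnability.

We give a direct and elementary proof of the full theorem. The main step is to subtract from the cost of each weak predictor its average under one fixed label distribution. These centered costs can be added up even when they belong to different objectives, so scalarization is never needed. The binary dichotomies, the cost-sensitive thresholds, and the equivalence between cost-sensitive and multi-objective learners each follow in a few lines.

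**Keywords:** Boosting, cost-sensitive learning, multi-objective learning, multiclass classification.

## 1 Introduction

A classifier is seldom judged by a single error rate. A spam filter, for instance, may be required to lose very little legitimate mail while also stopping most spam. A learner for such a task promises a vector of bounds, one for each way of charging mistakes. Classical boosting (Freund and Schapire, 1997) explains when a bound on the total error can be amplified, but does not cover promises of this kind.

Bressan et al. (2025a) settled the general problem. Say that a guarantee *avoids* a set $J$ of labels if, for some distribution on $J$, no random guess meets the guarantee. Their main theorem (Theorem D below) states that one guarantee can be boosted to another exactly when the first avoids every set that the second avoids. Their other boosting characterizations, Theorems A–C, are the cases of two labels or one objective.

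Their proof goes through scalar costs. For each avoided set, minimax duality supplies a convex combination of the objectives. Hedge boosts each resulting scalar learner to a list learner, and the lists are intersected. Minimax strategies then turn the lists into a scalar learner for every convex combination. A second Hedge, over the objectives, reassembles these learners, and is followed by a second compression bound and confidence amplification. The lower bound uses duality and boosting again, together with a theorem of Charikar and Pabbaraju (2023) on list learnability. Since the statement mentions no scalar costs, one may ask:

> *Can a multi-objective learner be boosted directly?*

It can. We keep the lists as an intermediate step and make three changes.

- *Centering replaces duality.* Fix a label distribution $q$ against which every random guess fails. In each round, choose an objective on which the weak predictor's *average* prediction fails against $q$, and subtract from the predictor's cost its $q$-average. The result has $q$-mean zero at every input, and negative expected value on the true labels. One exponential potential then rules out a label at every input (Lemma 3). This is the main new step.
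- *Label frequencies replace the second Hedge.* Among the examples that receive the same list, we count the labels and choose a random guess suited to those counts. This serves all objectives at once (Lemma 5).
- *Random labels replace list learnability.* The lower bound is a no-free-lunch argument with labels drawn from $q$ (Lemma 6).

The only probabilistic tools quoted in the proof of Theorem D are the inequalities of Markov and Hoeffding. The theorems themselves are due to Bressan et al. (2025a), and our comparisons refer to the arXiv version of that paper. The appendices discuss earlier work and the ideas we borrow.

**Organization of the manuscript.** Section 2 states the results. Section 3 contains the whole proof of Theorem D. Section 4 derives Theorems A–C and their rates, and Section 5 derives the equivalence of learners.

## 2 Main Results

Let $\mathcal X$ be a domain, $\mathcal Y=[k]$ a label set, and $\mathcal F\subseteq\mathcal Y^{\mathcal X}$ a class. The impossibility statements assume that $\mathcal X$ is infinite. For $J\subseteq\mathcal Y$, let $\Delta_J$ be the set of distributions on $J$. A *die* is an element of $\Delta_{\mathcal Y}$, and we identify labels with point masses.

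A *cost* is a function $w:\mathcal Y^2\to[0,1]$ with $w(y,y)=0$, whose first argument is the prediction. We extend it bilinearly to distributions. A *predictor* is a map $h:\mathcal X\to\Delta_{\mathcal Y}$, which covers both deterministic and randomized prediction. Its loss for a target $f$ and a distribution $\mathcal D$ is
$$L^w_{\mathcal D}(h)=\mathbb E_{x\sim\mathcal D}\,w(h(x),f(x)).$$
Throughout, $\mathbf w=(w_1,\dots,w_r)$ is a vector of costs and $\mathbf z,\mathbf z'\in\mathbb R_{\ge0}^r$. Vectors are compared coordinatewise.

**Definition 1 ($(\mathbf w,\mathbf z)$-learner).** A possibly randomized algorithm $\mathcal A$ is a *$(\mathbf w,\mathbf z)$-learner* for $\mathcal F$, with sample complexity $m_0$, if the following holds for all $f\in\mathcal F$, all $\mathcal D$ and all $\epsilon,\delta\in(0,1)$. Given $m_0(\epsilon,\delta)$ independent examples $(x,f(x))$ with $x\sim\mathcal D$, with probability at least $1-\delta$ its output $h$ satisfies $L^{w_i}_{\mathcal D}(h)\le z_i+\epsilon$ for all $i$.

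We say that $\mathcal A$ is *boostable* to a $(\mathbf w,\mathbf z')$-learner if such a learner can be built by calling $\mathcal A$ as a black box on subsamples, and outputting a predictor that depends on $x$ only through the values of the returned predictors at $x$. A learner is *trivial* if each of its outputs uses the same die at every $x$.

**Definition 2 (Dice attainability).** The guarantee $\mathbf z$ is *$J$-dice-attainable* if
$$\forall q\in\Delta_J\quad\exists p\in\Delta_{\mathcal Y}:\qquad \mathbf w(p,q)\le\mathbf z .$$
Otherwise $\mathbf z$ *avoids* $J$. We write $\mathbf z\preceq_{\mathbf w}\mathbf z'$ if every set avoided by $\mathbf z'$ is avoided by $\mathbf z$.

The empty set and the singletons are never avoided.

### 2.1 Binary setting

Let $\mathcal Y=\{-1,+1\}$. Call $(\mathbf w,\mathbf z)$ *boostable* if, for every class, every $(\mathbf w,\mathbf z)$-learner is boostable to a $(\mathbf w,\mathbf 0)$-learner.

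**Theorem A (One objective, two labels).** *Let $w_+=w(+1,-1)$ and $w_-=w(-1,+1)$ be positive, and let $V=w_+w_-/(w_++w_-)$. If $z<V$, then $(w,z)$ is boostable. If $z\ge V$, it is not boostable, and returning one fixed coin is a $(w,z)$-learner for every class.*

**Theorem B (Several objectives, two labels).** *If $\mathbf z$ avoids $\mathcal Y$, then $(\mathbf w,\mathbf z)$ is boostable. Otherwise, one trivial learner is a $(\mathbf w,\mathbf z)$-learner for every class. In the latter case $(\mathbf w,\mathbf z)$ is not boostable, provided that $\mathbf 0$ avoids $\mathcal Y$.*

The last proviso is absent from the original statement, but it is necessary. When it fails, a trivial learner already attains $\mathbf 0$.

### 2.2 Multiclass setting

For one cost $w$ and a nonempty set $J$, let $V_J(w)=\min_{p\in\Delta_{\mathcal Y}}\max_{q\in\Delta_J}w(p,q)$.

**Theorem C (One objective, $k$ labels).** *Let $v$ be the largest of the values $V_J(w)$ that are at most $z$. For every class, every $(w,z)$-learner is boostable to a $(w,v)$-learner. Some class has a $(w,z)$-learner and no $(w,z')$-learner for any $z'<v$.*

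The main theorem covers all these cases.

**Theorem D (Several objectives, $k$ labels).** *For all $\mathbf w$ and $\mathbf z$, both of the following hold.*

- ***Boosting.** If $\mathbf z\preceq_{\mathbf w}\mathbf z'$, then for every class $\mathcal F$, every $(\mathbf w,\mathbf z)$-learner for $\mathcal F$ is boostable to a $(\mathbf w,\mathbf z')$-learner for $\mathcal F$.*
- ***Lower bound.** There is a class that has a trivial $(\mathbf w,\mathbf z)$-learner, and has no $(\mathbf w,\mathbf z')$-learner for any $\mathbf z'$ with $\mathbf z\not\preceq_{\mathbf w}\mathbf z'$.*

## 3 Multiclass Classification

This section proves Theorem D. Both halves rest on the same two observations.

First, suppose that $\mathbf z$ avoids $J$. Then for some $q\in\Delta_J$, the continuous function $p\mapsto\max_i(w_i(p,q)-z_i)$ is positive on the compact set $\Delta_{\mathcal Y}$. Hence, for some $\gamma\in(0,1]$,
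$$\forall p\in\Delta_{\mathcal Y}\quad\exists i:\qquad w_i(p,q)\ge z_i+\gamma. \tag{1}$$
We call $q$ a *witness with margin $\gamma$*.

Second, let $h$ be the output of a $(\mathbf w,\mathbf z)$-learner on $\widehat m=m_0(\gamma/3,\gamma/6)$ examples. Losses never exceed $1$, so for every $f\in\mathcal F$ and every $\mathcal D$,
$$\mathbb E\Big[\max_i\big(L^{w_i}_{\mathcal D}(h)-z_i\big)\Big]\le\frac\gamma3+\frac\gamma6=\frac\gamma2. \tag{2}$$

### 3.1 Turning a learner into lists

Algorithm 1 builds a score $G(x,y)$. We will discard the label $y$ at $x$ unless its score is negative. We first prove consistency with the sample, and then generalization.

---

**Algorithm 1: Boosting with centered costs**

**Input:** a sample $S=(x_j,y_j)_{j=1}^m$; a $(\mathbf w,\mathbf z)$-learner $\mathcal A$; a witness $q$ with margin $\gamma$; a number of rounds $T$.

Set $G_0\equiv0$ and $\eta=\gamma/4$. For $t=1,\dots,T$:

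1. Let $\mathcal D_t$ give example $j$ probability proportional to $e^{\eta G_{t-1}(x_j,y_j)}$.
2. Run $\mathcal A$ on $\widehat m$ independent draws from $\mathcal D_t$, obtaining $h_t$.
3. Let $p_t=\mathbb E_{j\sim\mathcal D_t}\,h_t(x_j)$. Using (1), choose $i_t$ with $w_{i_t}(p_t,q)\ge z_{i_t}+\gamma$.
4. Set $G_t=G_{t-1}+c_t$, where
$$c_t(x,y)=w_{i_t}(h_t(x),y)-w_{i_t}(h_t(x),q).$$

**Output:** $G=G_T$.

---

For example, suppose there are two labels, and the learner keeps both the false-positive and the false-negative probability at most $1/4-\gamma$. The uniform distribution is then a witness. Step 3 can charge false positives when $h_t$ predicts $+1$ at least half the time, and false negatives otherwise.

**Lemma 3 (Centering).** *Let $S$ be labeled by some $f\in\mathcal F$. Then:*

*(a) $\sum_y q(y)\,G(x,y)=0$ for every $x\in\mathcal X$.*

*(b) With probability at least $1-me^{-\gamma^2T/16}$, we have $G(x_j,y_j)<0$ for all $j$.*

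*Proof.* Each $c_t(x,\cdot)$ has mean zero under $q$, which gives (a).

For (b), let $\bar c_t=\mathbb E_{j\sim\mathcal D_t}\,c_t(x_j,y_j)$. By linearity and the choice of $i_t$,
$$\bar c_t=L^{w_{i_t}}_{\mathcal D_t}(h_t)-w_{i_t}(p_t,q)\le\max_i\big(L^{w_i}_{\mathcal D_t}(h_t)-z_i\big)-\gamma. \tag{3}$$
By (2), the expectation of $\bar c_t$ given the earlier rounds is at most $-\gamma/2$.

Let $Z_t=\sum_j e^{\eta G_t(x_j,y_j)}$, so that $Z_0=m$. Since $|c_t|\le1$, and $e^u\le1+u+u^2$ for $|u|\le1$,
$$\frac{Z_t}{Z_{t-1}}=\mathbb E_{j\sim\mathcal D_t}\,e^{\eta c_t(x_j,y_j)}\le1+\eta\bar c_t+\eta^2. \tag{4}$$
Given the earlier rounds, the right side has expectation at most $1-\gamma^2/16$. Therefore $\mathbb E Z_T\le me^{-\gamma^2T/16}$. If $G(x_j,y_j)\ge0$ for some $j$, then $Z_T\ge1$, so Markov's inequality proves (b). ∎

Let $N\le2^k$ be the number of sets avoided by $\mathbf z$. Choose a witness $q_J$ for each such set $J$, and let $\gamma$ be the smallest of their margins. Run Algorithm 1 on the same sample once for each $q_J$, obtaining scores $G_J$. Define
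$$\mu(x)=\{y\in\mathcal Y:\ G_J(x,y)<0\text{ for every }J\text{ avoided by }\mathbf z\},$$
and write $\operatorname{err}(\mu)=\Pr_{x\sim\mathcal D}[f(x)\notin\mu(x)]$. If $N=0$, then $\mu\equiv\mathcal Y$, and both conclusions of the next lemma hold without any sample.

**Lemma 4 (Lists).** *Let $N\ge1$, and let $S$ consist of $m$ independent examples from $\mathcal D$ labeled by $f\in\mathcal F$. Put $T=\lceil16\gamma^{-2}\ln(2Nm/\delta)\rceil$ and $\kappa=NT\widehat m$, and suppose that*
$$m\ge\kappa+\frac{\kappa\ln m+NT\ln r+\ln(2/\delta)}{\epsilon}. \tag{5}$$
*Then no list $\mu(x)$ is avoided by $\mathbf z$, and $\operatorname{err}(\mu)\le\epsilon$ with probability at least $1-\delta$.*

As a function of $m$, the right side of (5) is $O(\ln^2m)$, so (5) holds for all large $m$.

*Proof.* If $\mu(x)$ were an avoided set $J$, then $G_J(x,\cdot)$ would be negative on the support of $q_J$, contrary to Lemma 3(a).

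By Lemma 3(b) and a union bound, with probability at least $1-\delta/2$ the function $\mu$ *covers* $S$, meaning that $y_j\in\mu(x_j)$ for all $j$.

It remains to bound the probability that $\mu$ covers $S$ but has error above $\epsilon$. Fix the internal random bits of all $NT$ calls to $\mathcal A$; these are independent of $S$. A *description* specifies, for each call, the $\widehat m$ sample positions passed to $\mathcal A$ and the index $i_t$. There are at most $m^\kappa r^{NT}$ descriptions. Each defines a list function from the examples it names, and $\mu$ is one of these functions.

For a fixed description, at least $m-\kappa$ examples are not named, and they are independent of its list function. So the probability that this function has error above $\epsilon$ and covers $S$ is at most $e^{-\epsilon(m-\kappa)}$. By (5), the sum over all descriptions is at most $\delta/2$. ∎

### 3.2 Turning lists into a learner

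Suppose that no value of a list function $\mu$ is avoided by $\mathbf z'$. Draw $n$ fresh examples, discard those with $y\notin\mu(x)$, and group the rest by their list.

If the group of a list $J$ is nonempty, let $\widehat q_J\in\Delta_J$ be its label frequencies. By Definition 2 we can choose a die $p_J$ with $\mathbf w(p_J,\widehat q_J)\le\mathbf z'$. For every other $J$, choose $p_J$ arbitrarily. Output the predictor $h(x)=p_{\mu(x)}$.

**Lemma 5 (One die per list).** *If $n\ge2(k2^k+\ln(1/\delta))/\epsilon^2$, then with probability at least $1-\delta$,*
$$L^{w_i}_{\mathcal D}(h)\le z_i'+\operatorname{err}(\mu)+\epsilon\qquad\text{for all }i.$$

*Proof.* For pairs $(J,y)$ with $y\in J$, let $P(J,y)=\Pr_{x\sim\mathcal D}[\mu(x)=J,\ f(x)=y]$. Let $\widehat P(J,y)$ be the corresponding fraction of the $n$ examples. Since costs lie in $[0,1]$,
$$L^{w_i}_{\mathcal D}(h)\le\operatorname{err}(\mu)+\|P-\widehat P\|_1+\sum_J\sum_{y\in J}\widehat P(J,y)\,w_i(p_J,y).$$
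The double sum combines the numbers $w_i(p_J,\widehat q_J)\le z'_i$ with nonnegative weights of total at most one. It is therefore at most $z'_i$.

The norm $\|P-\widehat P\|_1$ is the maximum of $\langle\sigma,P-\widehat P\rangle$ over at most $2^{k2^k}$ sign vectors $\sigma$. For each $\sigma$, the quantity $\langle\sigma,\widehat P\rangle$ is an average of $n$ independent variables in $[-1,1]$. By Hoeffding's inequality, it falls more than $\epsilon$ below its mean with probability at most $e^{-n\epsilon^2/2}$. A union bound finishes the proof. ∎

*Proof of the first item of Theorem D.* Build $\mu$ by Lemma 4, with parameters $\epsilon/2$ and $\delta/2$. No list is avoided by $\mathbf z$. Since $\mathbf z\preceq_{\mathbf w}\mathbf z'$, none is avoided by $\mathbf z'$ either. Now apply Lemma 5, again with $\epsilon/2$ and $\delta/2$. With probability at least $1-\delta$, the result satisfies $L^{w_i}_{\mathcal D}(h)\le z'_i+\epsilon$ for all $i$. By construction, $h$ depends on $x$ only through the values of the weak predictors. ∎

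The booster makes $NT$ calls to $\mathcal A$. Up to logarithmic factors, it uses $N\widehat m/(\epsilon\gamma^2)+k2^k/\epsilon^2$ examples.

### 3.3 Lower bounds

The next lemma is the second item of Theorem D.

**Lemma 6.** *Let $\mathcal F_{\mathbf z}$ be the union of the classes $J^{\mathcal X}$ over all sets $J$ not avoided by $\mathbf z$. Then $\mathcal F_{\mathbf z}$ has a trivial $(\mathbf w,\mathbf z)$-learner. It has no $(\mathbf w,\mathbf z')$-learner if $\mathbf z\not\preceq_{\mathbf w}\mathbf z'$.*

*Proof.* The trivial learner computes the label frequencies $\widehat q$ of its sample and returns a die $p$ with $\mathbf w(p,\widehat q)\le\mathbf z$. If the target lies in $J^{\mathcal X}$ with $J$ not avoided, this is the procedure of Lemma 5 for the guarantee $\mathbf z$ and the list function $\mu\equiv J$. Here $\operatorname{err}(\mu)=0$, so it is a $(\mathbf w,\mathbf z)$-learner.

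Now let $\mathbf z\not\preceq_{\mathbf w}\mathbf z'$. Some set $J$ is avoided by $\mathbf z'$ but not by $\mathbf z$, so $J^{\mathcal X}\subseteq\mathcal F_{\mathbf z}$. Let $q\in\Delta_J$ be a witness for $\mathbf z'$ with margin $\gamma$. Suppose that a $(\mathbf w,\mathbf z')$-learner exists, and let $\widehat m$ be its sample size in (2).

Let $\mathcal D$ be uniform on a finite set of more than $2\widehat m/\gamma$ points. Choose $f\in J^{\mathcal X}$ by labeling these points independently from $q$, and giving all other points one fixed label in $J$. Run the learner on $\widehat m$ examples to obtain $h$, and draw a test point $x\sim\mathcal D$. Let $p=\mathbb E\,h(x)$, the expectation being over all of this randomness.

The test point occurs in the sample with probability less than $\gamma/2$. When it does not, $f(x)$ has law $q$ conditionally on $x$, the labeled sample and $h$. Hence, for the index $i$ that (1) provides for $p$,
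$$\mathbb E\,w_i(h(x),f(x))>\mathbb E\,w_i(h(x),q)-\frac\gamma2=w_i(p,q)-\frac\gamma2\ge z_i'+\frac\gamma2 .$$
But (2), averaged over $f$, bounds the left side by $z_i'+\gamma/2$. This is a contradiction. ∎

## 4 Binary Classification and Scalar Costs

*Proof of Theorem B.* With two labels, only $\mathcal Y$ can be avoided. If $\mathbf z$ avoids it, then $\mathbf z\preceq_{\mathbf w}\mathbf 0$ and Theorem D applies. Otherwise $\mathcal F_{\mathbf z}=\mathcal Y^{\mathcal X}$, so the trivial learner of Lemma 6 works for every class. If in addition $\mathbf 0$ avoids $\mathcal Y$, the same lemma shows that $\mathcal Y^{\mathcal X}$ has no $(\mathbf w,\mathbf 0)$-learner. ∎

*Proof of Theorem A.* Define distributions $p^*$ and $q^*$ by $p^*(+1)=q^*(-1)=w_-/(w_++w_-)$. Then $w(p^*,y)=w(y,q^*)=V$ for both labels $y$. If $z<V$, then $q^*$ is a witness with margin $V-z$, so $z$ avoids $\mathcal Y$. This includes $z=0$. If $z\ge V$, the coin $p^*$ meets the guarantee for every target and distribution, and $z$ does not avoid $\mathcal Y$. Now apply Theorem B. ∎

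Theorem C states its thresholds in min–max order, whereas Definition 2 uses max–min order. To translate between them we use the theorem of von Neumann (1928): for a bilinear function on a product of two finite-dimensional simplices, the two orders give the same value.

*Proof of Theorem C.* By that theorem, $z$ avoids $J$ exactly when $z<V_J(w)$. Thus $z\preceq_w z'$ exactly when $z'\ge v$, and Theorem D gives both claims. ∎

**Remark on rates.** The argument also recovers the rates that accompany Theorems A and C in the original paper.

In Theorem A we have $N=1$ and $\gamma=V-z$. Every list has at most one label, so we predict that label and skip Lemma 5. Suppose we take $\widehat m=m_0(\gamma/3,\delta/(2T))$, as Bressan et al. do. With probability at least $1-\delta/2$, inequality (3) gives $\bar c_t\le-2\gamma/3$ in every round. Then (4) gives $Z_T<1$ for $T=\lceil16\ln m/\gamma^2\rceil$, and (5) becomes their condition on the sample size. We chose $\widehat m$ independently of $m$ in Section 3 so that (5) has a solution however fast $m_0$ grows.

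In Theorem C, one run can serve all avoided sets. Replace the centered cost by $c_t(x,y)=w(h_t(x),y)-z-\gamma$. Inequalities (3) and (4) are unchanged. By (1), the $q_J$-mean of $G(x,\cdot)$ is nonnegative for every avoided $J$, which is all that Lemma 4 needs from Lemma 3(a). So $N$ may be replaced by $1$. Predicting on each list $J$ with a die that attains $V_J(w)$ also removes the second sample. This variant is essentially their cost-sensitive algorithm.

## 5 Equivalence of Cost-Sensitive and Multi-Objective Learners

Bressan et al. (2025a) use the following equivalence as an ingredient of Theorem D. Here it is a consequence of the proof. For $\alpha\in\Delta_{[r]}$, let $w_\alpha=\sum_i\alpha_iw_i$ and $z_\alpha=\sum_i\alpha_iz_i$.

**Theorem 7.** *A class has a $(\mathbf w,\mathbf z)$-learner if and only if it has a $(w_\alpha,z_\alpha)$-learner for every $\alpha\in\Delta_{[r]}$.*

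*Proof.* The forward direction follows from linearity. For the converse, let $J$ be avoided by $\mathbf z$. By von Neumann's theorem and (1),
$$\max_\alpha\min_p\big(w_\alpha(p,q_J)-z_\alpha\big)=\min_p\max_i\big(w_i(p,q_J)-z_i\big)\ge\gamma .$$
So $q_J$ is a witness with margin $\gamma$ for some scalar guarantee $(w_\alpha,z_\alpha)$. Compute $G_J$ by running Algorithm 1 with that guarantee and its learner. Do this for each avoided $J$. The proof of Lemma 4 applies, with $\widehat m$ in (5) the largest of the $N$ sample sizes. Lemma 5 with $\mathbf z'=\mathbf z$ then gives a $(\mathbf w,\mathbf z)$-learner. ∎

## Appendix A. Cost-Sensitive and Multi-Objective Learning

Besides the definitions and theorems, we take four ideas from Bressan et al. (2025a): one boosting run per avoided set followed by an intersection of lists; prediction by a die that depends on the list; the trivial learner that estimates label frequencies; and the hard classes $J^{\mathcal X}$. Lemma 5 runs their trivial learner separately on each list.

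Bressan et al. (2025b) characterize the guarantees attainable for a given class by its $J$-cube dimensions. We have not compared our proofs with theirs, and we claim no novelty for the techniques of Lemmas 5 and 6. The latter is the usual no-free-lunch argument (Shalev-Shwartz and Ben-David, 2014, Chapter 5) with biased labels.

Bressan et al. (2026) extend the binary dichotomy to sets of false-positive and false-negative guarantees, and give a booster that need not know the guarantee. It looks for a separating direction and then runs the scalar algorithm of the earlier paper. Algorithm 1 does know the guarantee, but it uses no separating direction and works for any number of labels.

## Appendix B. Multiclass Boosting

The exponential potential in Lemma 3 is the one used to bound the training error of AdaBoost (Freund and Schapire, 1997; Schapire and Singer, 1999). The counting in Lemma 4 is the compression argument of Littlestone and Warmuth (1986).

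The closest predecessor of Lemma 3 is Lemma 1 of Brukhim et al. (2023), which removes one label using a learner that beats uniform guessing under the 0-1 loss. In that case $q$ is uniform and our centering term is the constant $1-1/k$. Scores that sum to zero over the labels also appear in Zhu et al. (2009), and Mukherjee and Schapire (2013) measure weak predictors against a random baseline. What we add is centering at the witness $q$, with the objective chosen anew in each round from the predictor's average output.
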